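# Where Adam's Magnitude Lag Cancels When Gradient Signs Change

Claude

*Autonomous unpublished manuscript*

## Abstract

Tying Adam's momentum parameters cancels the first-order response of its update to changing gradient magnitudes, provided the gradient signs stay fixed. Tied runs also have smoother update norms in minibatch training, where signs do not stay fixed. Is the diagonal $\beta_2=\beta_1$ still the smoothest choice once signs change? We show that it is not. For every stationary sign process and every spectrum of small Gaussian fluctuations of the log magnitude, the oscillation of the update norm increases with $\beta_2$ above the diagonal. Its minimizers lie strictly below the diagonal unless the signs never change. For persistent signs, the possible minimizers fill exactly the interval $[\beta_1^2,\beta_1]$. For independent symmetric noise, the cancellation occurs at $\beta_2=\beta_1^2$ and holds to all orders. With long memories, the oscillation is then proportional to $|\beta_2-\beta_1^2|$ for fluctuations of any size. In this regime tying halves the oscillation, yet it appears optimal on any geometric grid with spacing above three. The cancellation also holds along training trajectories of high-dimensional generalized linear models.

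## 1 Introduction

Adam (Kingma and Ba, 2015) divides a moving average of gradients by the square root of a moving average of their squares. The two averages have separate coefficients $\beta_1$ and $\beta_2$, but Orvieto and Gower (2025) found that setting them equal costs little in performance.

Fernández-Hernández et al. (2026a) gave this choice a dynamical meaning. While a gradient coordinate keeps its sign, its update contains a lag term $(\tau_2-\tau_1)\,d\log|g|/dt$, where $\tau_1,\tau_2$ are the memory times. This term vanishes on the diagonal. They also measured the oscillation $\omega$ of the update norm in six minibatch tasks. On their grids, the minimum over $\beta_2$ usually occurred at $\beta_1$.

The theorem and the measurement concern different regimes, because minibatch noise changes gradient signs. We therefore ask which $\beta_2$ minimizes $\omega$ when signs change.

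Signs matter for the following reason. With fixed signs, past gradients reinforce each other, and the size of the momentum forgets at rate $\beta_1$. With independent signs, their squares add, and it forgets at rate $\beta_1^2$. The denominator forgets at rate $\beta_2$ in both cases. The memory that the denominator must match thus depends on the signs.

We make three contributions.

- We extend the lag term to every stationary sign process and locate the smoothest $\beta_2$ for small magnitude fluctuations (Theorem 3.3). The diagonal beats every larger $\beta_2$, but it is optimal only for frozen signs.
- For symmetric noise, we prove a lag formula with no remainder and a nonlinear law for $\omega$ (Theorems 3.4 and 3.5). The law shows how a grid search can select the diagonal although the cancellation occurs elsewhere.
- We show that the cancellation at $\beta_2=\beta_1^2$ survives feedback from training in high-dimensional generalized linear models (Theorem 3.7).

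## 2 Related Work

The closest work is Fernández-Hernández et al. (2026a), from which we take the magnitude lag and the statistic $\omega$. Their analysis assumes stable signs. They leave open both the treatment of sign changes and the connection between the lag and $\omega$. Our results are consistent with their theorem, whose first-order term is the frozen-sign case of ours. Earlier, Ma et al. (2022) observed smoother convergence when the two coefficients are close.

Several later papers study the diagonal under noise. Fernández-Hernández et al. (2026b) choose the shared coefficient by balancing variance against delay. Zhou et al. (2026) describe the distribution of the tied update in a local Gaussian model. Both fix $\beta_1=\beta_2$. Cattaneo and Shigida (2026) find that the preferred relation between the coefficients depends on batch size, with implicit bias as the criterion. Our criterion is the response of the update norm to changing magnitudes.

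The parabola $\beta_2=\beta_1^2$ is known in other roles. It bounds the region in which updates are uniformly bounded (see Gould and Tanaka, 2024, and references there). It also arises when Adam is viewed as a discounted online learner (Ahn and Cutkosky, 2024), and Nguyen (2026) studies its optimality for regret.

The factor $(1-\beta_1)/(1+\beta_1)$ is standard for noise of constant scale (Balles and Hennig, 2018; Kosson et al., 2024). Conditioning a self-normalized sum on its magnitudes is classical (Efron, 1969), and it is the first step of Theorem 3.4. To our knowledge, the ordering in Theorem 3.3, the oscillation law, and the trajectory bound are new.

## 3 Sign Dynamics and Magnitude Lag

This section states the results. Appendix A contains the proofs.

### 3.1 Signs, Envelopes, and the Update Norm

For a sequence indexed by $k\in\mathbb Z$, write $\mathrm{EMA}_\beta[x]_k=(1-\beta)\sum_{j\ge0}\beta^jx_{k-j}$. Let $0<\beta_1<1$ and $0\le\beta_2<1$. We study Adam without bias correction or stabilizer, so that coordinate-wise
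$$
m=\mathrm{EMA}_{\beta_1}[g],\qquad v=\mathrm{EMA}_{\beta_2}[g^2],\qquad R=m/\sqrt v .
$$

Consider gradients $g_{i,k}=a_i\,s_k\,\xi_{i,k}$ for $i=1,\dots,d$. The constants $a_i>0$ cancel from $R$. The *envelope* $s_k>0$ is a time-dependent rescaling shared by the coordinates. The sequences $\xi_i$ are independent copies of a stationary sequence $\xi$, independent of $s$. We do not require $\xi$ to be ergodic, so different coordinates may behave differently.

By the law of large numbers, as $d\to\infty$,
$$
\|\mathbf R_k\|/\sqrt d\ \longrightarrow\ \rho_k:=\mathbb E[R_k^2\mid s]^{1/2}.
$$
For a stationary envelope and a fixed smoothing coefficient $\gamma\in[0,1)$, define
$$
\omega(\beta_1,\beta_2):=\mathbb E\,\bigl|\mathrm{EMA}_\gamma[\rho]_1-\mathrm{EMA}_\gamma[\rho]_0\bigr| .
$$
This is the stationary, high-dimensional form of the statistic of Fernández-Hernández et al. (2026a), divided by $\sqrt d$.

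We call $\xi$ a *sign process* if it takes values in $\{-1,1\}$. Its spectral measure is the probability measure $\mu$ on $[0,\pi]$ satisfying $\mathbb E[\xi_0\xi_n]=\int\cos(n\phi)\,d\mu$. We say that the signs are:

- *frozen* if $\mu$ is concentrated at $0$, which means that they never change;
- *white* if $\mu$ is uniform;
- *persistent* if $\mu$ consists of an atom at $0$ and a nonincreasing density, either of which may be absent.

Persistent signs include frozen signs, independent signs with any bias, symmetric Markov chains with flip probability at most $1/2$, and mixtures of these.

### 3.2 The Lag Through Sign Changes

Let $\bar m=\mathrm{EMA}_{\beta_1}[\xi]$ be the momentum under a constant envelope. Set
$$
\bar\rho^{\,2}=\mathbb E\bar m_0^2,\qquad c_n=\mathbb E[\bar m_0\bar m_{-n}]/\bar\rho^{\,2}.
$$
The signs enter the lag only through this autocorrelation.

**Proposition 3.1.** *Let $\xi$ be a sign process. Let $s_k=e^{hu_k}$, where $u$ is a stationary Gaussian sequence, and put $\delta_k=u_k-u_{k-1}$. As $h\to0$, in $L^1$,*
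$$
\rho_k=\bar\rho\Bigl(1+h\sum_{n\ge1}\Gamma_n\,\delta_{k-n+1}\Bigr)+o(h),
\qquad
\Gamma_n:=\beta_2^n-\beta_1^nc_n. \tag{1}
$$

For frozen signs, $c_n=1$ and the sum equals $\mathrm{EMA}_{\beta_1}[u]_k-\mathrm{EMA}_{\beta_2}[u]_k$. This is the known discrete lag. For white signs, $c_n=\beta_1^n$, so $\beta_1^2$ takes the place of $\beta_1$. On the diagonal, $\Gamma_n=\beta_1^n(1-c_n)$, and any decorrelation of the momentum leaves a lag.

The same coefficients describe general stationary gradients whenever the second moment is concentrated.

**Proposition 3.2.** *Let $g$ be any stationary sequence with $\mathbb Eg_0^2=1$. Define $\Gamma_n$ by (1), with $c_n=\mathbb E[m_0m_{-n}]/\mathbb Em_0^2$. Suppose that*
$$
\kappa:=\frac{\|m_0\|_{L^4}^2}{\|m_0\|_{L^2}^2}\ \sup_{n\ge0}\Bigl\|\frac{v_{-n}}{v_0^2}-1\Bigr\|_{L^2}<1 .
$$
*Multiply $g_{-n+1},\dots,g_0$ by $e^h$. Then, at $h=0$,*
$$
\Bigl|\frac{\mathbb E[\partial_hR_0^2]}{2\,\mathbb ER_0^2}-\Gamma_n\Bigr|\le\frac{2\kappa}{1-\kappa}\,(\beta_1^n+\beta_2^n).
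$$
*For independent Gaussian gradients with any fixed mean, $\kappa\to0$ as $\beta_2\to1$, uniformly in $\beta_1$.*

### 3.3 Location of the Smoothest Memory

The coefficients $\Gamma_n$ can oscillate, so a smaller total lag need not mean a smaller response at every frequency. The main theorem shows that, above the diagonal, all frequencies nevertheless favor a smaller $\beta_2$.

**Theorem 3.3.** *In the setting of Proposition 3.1, fix $\beta_1$ and assume that $u$ is not almost surely constant in time. The limit*
$$
\Omega(\beta_2):=\lim_{h\downarrow0}\omega(\beta_1,\beta_2)/h
$$
*exists and attains a minimum on $[0,1)$. For every such $u$ and every $\gamma$, the following hold.*

1. *For every sign process, $\Omega$ is strictly increasing on $[\beta_1,1)$.*
2. *The diagonal minimizes $\Omega$ if and only if the signs are frozen. Otherwise, every minimizer is strictly smaller than $\beta_1$.*
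3. *For persistent signs, $\Omega$ is strictly decreasing on $[0,\beta_1^2]$. Hence every minimizer lies in $[\beta_1^2,\beta_1]$.*
4. *Every point of $[\beta_1^2,\beta_1]$ is the unique zero of $\Omega$ for some persistent sign process, which does not depend on $u$ or $\gamma$.*

Part 1 shows that tied memories are smoother than every conventional choice $\beta_2>\beta_1$, with no sign stability required. Parts 2–4 show that the diagonal is one endpoint of the range of optimal choices. In terms of the memory times $\tau_r=-1/\log\beta_r$, that range is
$$
\tau_1/2\le\tau_2\le\tau_1 .
$$

### 3.4 Exact Cancellation on the Parabola

At the other endpoint, the cancellation is no longer limited to first order. Put
$$
\rho_*^2=\frac{1-\beta_1}{1+\beta_1},\qquad \tilde v=\mathrm{EMA}_{\beta_1^2}[v].
$$

**Theorem 3.4.** *Suppose that, given the magnitudes $|g|$ of a coordinate, its signs are independent and fair. The magnitudes may be arbitrary, provided that the averages converge and $v_k>0$. Then*
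$$
\mathbb E\bigl[R_k^2\bigm||g|\bigr]=\rho_*^2\bigl(1+(\beta_2-\beta_1^2)W_k\bigr),
\qquad
W_k:=\frac{v_k-\tilde v_{k-1}}{(1-\beta_2)\,v_k}. \tag{2}
$$
*Moreover, for a stationary sign process, $\rho_k$ is the same for all envelopes if and only if the signs are white and $\beta_2=\beta_1^2$.*

In particular, no sign process gives exact invariance on the diagonal. Formula (2) also determines $\omega$ without assuming that fluctuations are small.

**Theorem 3.5.** *Let $\xi_k$ be independent, identically distributed and symmetric, with $\mathbb E\xi_0^2=1$. Assume that $\xi_0$ has all positive moments and that $\mathbb E|\xi_0|^{-\alpha}<\infty$ for some $\alpha>0$. Let $s$ be stationary, ergodic and nonconstant, with all moments of $s_0$ and $1/s_0$ finite. Then, as $(\beta_1,\beta_2)\to(1,1)$ in any manner,*
$$
\omega(\beta_1,\beta_2)=\frac{\rho_*}{2}\,\bigl|\beta_2-\beta_1^2\bigr|\,\bigl(V+o(1)\bigr),
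\qquad
V:=\mathbb E\Bigl|\frac{\mathrm{EMA}_\gamma[s^2]_0}{\mathbb Es_0^2}-1\Bigr|>0. \tag{3}
$$

The assumptions allow Gaussian noise with an ergodic lognormal envelope of any variance. The envelope and the smoothing enter only through $V$, so ratios of oscillations have no free parameter.

**Corollary 3.6.** *Under these assumptions, if $\beta_1\to1$ and $(1-\beta_2)/(1-\beta_1)\to r\in[0,\infty)$, then*
$$
\frac{\omega(\beta_1,\beta_2)}{\omega(\beta_1,\beta_1)}\longrightarrow|2-r| .
$$
*Consider a grid $1-\beta_2=\Lambda^n(1-\beta_1)$ with $|n|\le n_0$, for fixed $\Lambda>1$ and $n_0\ge1$. For $\beta_1$ close to $1$, the diagonal is the unique grid minimizer if $\Lambda>3$, and it is not a grid minimizer if $\Lambda<3$.*

Taking $r=0$ shows that tying halves the oscillation, relative to a much longer second memory.

### 3.5 Cancellation Along Training

During training, magnitudes depend on earlier signs, so Theorem 3.4 does not apply directly. In high dimension, its conclusion on the parabola can survive this dependence.

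Consider online training with a loss of the form $\ell(\langle\boldsymbol\theta,\mathbf X_k\rangle,y_k)$. The gradient is $\mathbf g_k=\zeta_k\mathbf X_k$, where the scalar $\zeta_k$ depends on the sample and on the whole trajectory.

**Theorem 3.7.** *Let $X_{i,k}$, for $i\le d$ and $1\le k\le K$, be independent, symmetric and almost surely nonzero. Let $\zeta_k$ be nonzero random variables with arbitrary dependence on these features. Run Adam from zero moments on $\mathbf g_k=\zeta_k\mathbf X_k$, with $\beta_2=\beta_1^2$. Fix $M\ge e$ and $p\in(0,1)$, set*
$$
J=\Bigl\lceil\frac{1}{1-\beta_1}\log\frac{Md}{1-\beta_1}\Bigr\rceil,
$$
*and assume $d\ge4\sqrt J$. With probability at least $1-p$, the following holds. If all ratios $|\zeta_k/\zeta_l|$ and $|g_{i,k}/g_{i,l}|$ are at most $M$, then*
$$
\max_{k\le K}\Bigl|\frac{\|\mathbf R_k\|^2}{d\rho_*^2}-1\Bigr|
\le J\sqrt{\frac{J\log(8d\log M)+\log(2K/p)}{2d}}+\frac{32J^{3/2}}{d}.
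$$

For fixed $\beta_1$, and with $K$, $M$ and $1/p$ polynomial in $d$, the error is $O(\log^2d/\sqrt d)$. The loss, the labels and the learning-rate schedule enter only through the dynamic range $M$.

## 4 Empirical Signatures in the Published Grids

We ran no new experiments. Table 1 compares (3) with the oscillations reported in Table 2 of Fernández-Hernández et al. (2026a). It includes every pair above the diagonal that is common to all six tasks.

**Table 1.** Ratios $\omega(\beta_1,\beta_2)/\omega(\beta_1,\beta_1)$. The first row is $|\beta_2-\beta_1^2|/(\beta_1-\beta_1^2)$.

| $(\beta_1,\beta_2)$ | $(0.9,0.99)$ | $(0.9,0.999)$ | $(0.99,0.999)$ |
|---|---|---|---|
| Leading term of (3) | 2.00 | 2.10 | 1.91 |
| EfficientNet-B0, TinyImageNet | 2.29 | 2.66 | 2.18 |
| ViT-B16, CIFAR-100 | 2.19 | 2.32 | 1.30 |
| NanoGPT, SlimPajama | 1.70 | 2.34 | 1.28 |
| NanoGPT, WikiText | 1.68 | 1.81 | 1.10 |
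| T5, SQuAD | 0.89 | 1.46 | 1.80 |
| ResNet18, CIFAR-100 | 0.82 | 1.20 | 1.77 |

The median observed ratio is about $1.7$, and none exceeds $2.7$. The ordering in part 1 of Theorem 3.3 holds in 12 of the 14 published rows that extend above the diagonal. The exceptions are T5 and ResNet18 at $\beta_1=0.9$.

On the finer ResNet18 grid, agreement is closest at $\beta_1=0.968$. The five observed ratios there are $1.14,\ 1,\ 1.64,\ 1.84,\ 2.14$, against predicted ratios $1.20,\ 1,\ 1.71,\ 1.93,\ 2.00$. Other rows agree less well, and entries far below the parabola can differ from (3) by orders of magnitude.

This comparison is only indicative. Each entry comes from a separately trained model, real coordinates are dependent, and the 200-step smoothing window is not short relative to the memories.

The published grids have spacings of $10$ and about $3.16$, both above the threshold in Corollary 3.6. In every row, the diagonal is the only grid point in $[\beta_1^2,\beta_1]$. The location of the grid minimum therefore cannot distinguish cancellation on the diagonal from cancellation on the parabola. Adding points in this interval would test the theory directly.

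## 5 Conclusions

The memory at which Adam's magnitude lag cancels depends on the sign dynamics. For small stationary magnitude fluctuations, tied memories are smoother than any longer second memory, but they are smoothest only for frozen signs. For persistent signs, the optimum ranges between the diagonal and the parabola $\beta_2=\beta_1^2$. Independent symmetric noise places it on the parabola, where the cancellation is exact.

## AI Use Statement

An AI system derived the results and wrote this paper. The proofs have not been independently reviewed.

## Future Work

Theorem 3.3 is first order in the fluctuations and assumes that they rescale the whole gradient. It does not cover large fluctuations with correlated signs, or changes that rescale the noise alone.

All our results concern the update norm rather than the loss. Individual coordinates have no time-uniform worst-case bound on the parabola, so whether moving toward it improves training is a separate question.

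## Appendix A: Technical Details

### A.1 A Moment Lemma

**Lemma A.1.** *Let $g_k=s_k\xi_k$ satisfy the assumptions of Theorem 3.5, except that $\xi_0$ may be asymmetric and $s$ may be constant. For every $p\in[1,\infty)$, as $\beta\to1$, the average $\mathrm{EMA}_\beta[g^2]_0$ converges to $\mathbb Es_0^2$ in $L^p$, and its reciprocal stays bounded in $L^p$.*

*Proof.* The product of an ergodic system and an i.i.d. system is ergodic, so $g^2$ is ergodic. Its Cesàro means converge in $L^p$ by the mean ergodic theorem. The exponential average is a mixture of the Cesàro means of lengths $n\ge1$, with weights $(1-\beta)^2n\beta^{n-1}$. Each weight tends to zero as $\beta\to1$, which gives the convergence.

Put $q_j=(1-\beta)\beta^j$. By the weighted arithmetic–geometric mean inequality,
$$
\mathrm{EMA}_\beta[g^2]_0^{-p}\le\prod_js_{-j}^{-2pq_j}\ \prod_j|\xi_{-j}|^{-2pq_j}.
$$
The two products are independent. The first has mean at most $\mathbb Es_0^{-2p}$, by the same inequality. Once $2p(1-\beta)\le\alpha$, independence, Jensen's inequality and Fatou's lemma bound the mean of the second by $(\mathbb E|\xi_0|^{-\alpha})^{2p/\alpha}$. ∎

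### A.2 The First-Order Lag

*Proof of Proposition 3.1.* For a sign process, $v_k=\mathrm{EMA}_{\beta_2}[s^2]_k$, and hence
$$
\rho_k^2=\frac{(1-\beta_1)^2\sum_{j,l\ge0}\beta_1^{j+l}\,\mathbb E[\xi_{-j}\xi_{-l}]\,s_{k-j}s_{k-l}}{(1-\beta_2)\sum_{j\ge0}\beta_2^js_{k-j}^2}. \tag{4}
$$

The variables $U_r=\mathrm{EMA}_{\beta_r}[e^{3|u|}]_k$, for $r=1,2$, have all moments. Let $|h|\le1$. The function $h\mapsto\mathbb E[m_k^2\mid u]^{1/2}$ is bounded by $U_1$ and is $U_1$-Lipschitz. Also $|\partial_hv_k|\le2U_2$, and $1/v_k\le U_2$ by Jensen's inequality. Thus $\rho_k$ has an integrable Lipschitz constant in $h$. By dominated convergence, it suffices to compute its derivative at zero.

Termwise differentiation of (4) gives
$$
\partial_h\log\rho_k\big|_{h=0}=\sum_{j\ge0}(p_j-q_j)u_{k-j},
$$
where
$$
p_j=(1-\beta_1)\beta_1^j\,\mathbb E[\xi_{-j}\bar m_0]/\bar\rho^{\,2},\qquad q_j=(1-\beta_2)\beta_2^j .
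$$
Since $\sum_{j\ge n}(1-\beta_1)\beta_1^j\xi_{-j}=\beta_1^n\bar m_{-n}$, we have $\sum_{j\ge n}p_j=\beta_1^nc_n$. Likewise, $\sum_{j\ge n}q_j=\beta_2^n$. Summation by parts gives (1). ∎

*Proof of Proposition 3.2.* By scale invariance, we may instead multiply all gradients up to time $-n$ by $e^{-h}$. The moments at time $0$ become
$$
m_0+(e^{-h}-1)\beta_1^nm_{-n}\qquad\text{and}\qquad v_0+(e^{-2h}-1)\beta_2^nv_{-n}.
$$
Therefore
$$
\tfrac12\partial_hR_0^2\big|_{h=0}=\beta_2^n\,\frac{m_0^2v_{-n}}{v_0^2}-\beta_1^n\,\frac{m_0m_{-n}}{v_0}.
$$
Divide the means of $m_0^2v_{-n}/v_0^2$, $m_0m_{-n}/v_0$ and $m_0^2/v_0$ by $\mathbb Em_0^2$. By Hölder's inequality, the results are within $\kappa$ of $1$, $c_n$ and $1$, respectively. Taking quotients and using $|c_n|\le1$ gives the bound.

For Gaussian gradients, $\|m_0\|_{L^4}^2\le\sqrt3\,\|m_0\|_{L^2}^2$. Moreover,
$$
\|v_{-n}/v_0^2-1\|_{L^2}\le\bigl(\|v_0-1\|_{L^4}+\|v_0^2-1\|_{L^4}\bigr)\|v_0^{-2}\|_{L^4},
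$$
which tends to zero by Lemma A.1. ∎

### A.3 Ordering of the Frequency Responses

Write $\beta=\beta_1$ and $y=\beta_2$. Filtering the signs gives $c_n=\int\cos(n\phi)\,d\nu$, where $\nu$ is the probability measure proportional to $|1-\beta e^{i\phi}|^{-2}\,d\mu(\phi)$. For $\psi\in[0,\pi]$, set
$$
z=e^{i\psi},\qquad G=\sum_{n\ge1}\Gamma_nz^n .
$$

**Lemma A.2.** *For each $\psi$, there is a continuous function $w>0$ on $[0,\pi]$, independent of $y$ and $\mu$, such that*
$$
\partial_y|G|^2=\frac{2(1-y^2)}{|1-yz|^4}\int w(\phi)\,\bigl(F(y)-\beta\cos\phi\bigr)\,d\nu(\phi), \tag{5}
$$
*where*
$$
F(y)=\cos\psi+(1-\beta^2)\,\frac{y-\cos\psi}{1-y^2}.
$$
*The function $F$ is strictly increasing, and $F(\beta)=\beta$.*

*Proof.* The last assertion follows by substitution and from
$$
F'(y)=(1-\beta^2)|1-yz|^2/(1-y^2)^2>0 .
$$

*Step 1: the transfer function.* Put
$$
t=\cos\phi,\qquad D=1-2\beta tz+\beta^2z^2,\qquad S=1+\beta^2-2\beta t\cos\psi .
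$$
Since $D=(1-\beta ze^{i\phi})(1-\beta ze^{-i\phi})$, both $|D|$ and $S$ are at least $(1-\beta)^2$. Define $w=S/|D|^2$. Summing geometric series gives
$$
G=\int G_\phi\,d\nu,\qquad G_\phi=\frac1{1-yz}-\frac{1-\beta tz}{D}.
$$
Introduce
$$
\begin{aligned}
P&=\bar z(1-yz)^2=(1+y^2)\cos\psi-2y-i(1-y^2)\sin\psi,\\
Q&=\bar zD=(1+\beta^2)\cos\psi-2\beta t-i(1-\beta^2)\sin\psi .
\end{aligned}
$$
Then $\partial_yG=1/P$, so
$$
\partial_y|G|^2=\frac{2}{|P|^2}\int\operatorname{Re}(G_\phi P)\,d\nu. \tag{6}
$$

*Step 2: the integrand.* Expansion gives $D-(1-z^2)(1-\beta tz)=z^2S$. Dividing by $zD$ yields
$$
(\bar z-z)\,\frac{1-\beta tz}{D}=\bar z-\frac SQ .
$$
The same identity with $(\beta,t)$ replaced by $(y,1)$ reads
$$
\frac{\bar z-z}{1-yz}=\bar z-\frac{|P|}{P}.
$$
Subtracting the first identity from the second and multiplying by $P$ gives
$$
-2i\sin\psi\ G_\phi P=w\,P\bar Q-|P| . \tag{7}
$$
From the expressions for $P$ and $Q$,
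$$
\begin{aligned}
\operatorname{Im}(P\bar Q)
&=-2\sin\psi\,\bigl[(\beta^2-y^2)\cos\psi+y(1-\beta^2)-\beta t(1-y^2)\bigr]\\
&=-2\sin\psi\,(1-y^2)\bigl(F(y)-\beta t\bigr).
\end{aligned}
$$
For $0<\psi<\pi$, taking imaginary parts in (7) therefore gives
$$
\operatorname{Re}(G_\phi P)=w\,(1-y^2)\bigl(F(y)-\beta t\bigr).
$$
This extends to both endpoints by continuity. Substitution in (6) proves (5). ∎

*Proof of Theorem 3.3.*

*Step 1: reduction to frequencies.* Let $\sigma$ be the spectral measure on $[0,\pi]$ of the centered Gaussian sequence $\mathrm{EMA}_\gamma[\delta]_k-\mathrm{EMA}_\gamma[\delta]_{k-1}$. The filter producing this sequence from $u$ vanishes only at frequency zero. Since $u$ is not constant in time, $\sigma\ne0$.

Proposition 3.1 and the formula for the absolute mean of a centered Gaussian show that the limit $\Omega$ exists, with
$$
\Omega(y)^2=\frac{2\bar\rho^{\,2}}{\pi}\int|G|^2\,d\sigma(\psi).
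$$
Neither $\bar\rho$ nor $\sigma$ depends on $y$. The integrand and its derivative are jointly continuous, so we may differentiate under the integral.

*Step 2: parts 1 and 2.* If $y>\beta$, then $F(y)>\beta\ge\beta\cos\phi$. Thus (5) is positive for every $\psi$, which proves part 1. By continuity, $\Omega$ attains its minimum in $[0,\beta]$.

At $y=\beta$, the integral in (5) equals $\beta\int w\,(1-\cos\phi)\,d\nu$. Unless the signs are frozen, this is positive for every $\psi$, so $\beta$ is not a minimizer. For frozen signs, all $\Gamma_n$ vanish at $y=\beta$, and $\Omega(\beta)=0$.

*Step 3: part 3.* Fix $\psi$ and define
$$
H(\phi)=\frac{w(\phi)\,\bigl(F(\beta^2)-\beta\cos\phi\bigr)}{|1-\beta e^{i\phi}|^2}.
$$
For white signs, $G=0$ at $y=\beta^2$, so (5) gives $\int_0^\pi H\,d\phi=0$. The factor $F(\beta^2)-\beta\cos\phi$ is strictly increasing in $\phi$. Hence $H$ is negative to the left of some $\phi_0\in(0,\pi)$ and positive to its right.

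For any nonincreasing density $f$, it follows that
$$
\int_0^\pi Hf\,d\phi=\int_0^\pi H\,\bigl(f-f(\phi_0)\bigr)\,d\phi\le0 .
$$
Also $H(0)<0$. Thus $\int H\,d\mu\le0$ for every persistent sign process. Since $F$ is strictly increasing, (5) is negative for all $y<\beta^2$ and all $\psi$.

*Step 4: part 4.* Frozen signs realize the endpoint $y_0=\beta$. For $y_0\in[\beta^2,\beta)$, put $\lambda=y_0/\beta\in[\beta,1)$. Then
$$
\frac{|1-\beta e^{i\phi}|^2}{|1-\lambda e^{i\phi}|^2}
=\frac\beta\lambda+\frac{(\lambda-\beta)(1-\beta\lambda)}{\lambda\,|1-\lambda e^{i\phi}|^2}.
$$
The right side is a nonnegative combination of two spectral densities. One belongs to independent fair signs, and the other to the symmetric Markov chain with flip probability $(1-\lambda)/2$. After normalization, it is therefore the spectral density of a persistent mixture of these processes.

For this mixture, $\nu$ has density proportional to $|1-\lambda e^{i\phi}|^{-2}$, so $c_n=\lambda^n$. In both cases $\Gamma_n=y^n-y_0^n$, and
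$$
G=\frac{(y-y_0)z}{(1-yz)(1-y_0z)}.
$$
This vanishes exactly when $y=y_0$. ∎

### A.4 The Exact Lag and the Oscillation Law

Write $x=\beta_1^2$, $y=\beta_2$, and $A=\mathrm{EMA}_x[g^2]$.

*Proof of Theorem 3.4.* The cross terms of $m_k^2$ have conditional mean zero. Hence $\mathbb E[R_k^2\mid|g|]=\rho_*^2A_k/v_k$.

Apply $\mathrm{EMA}_x$ to $(1-y)g_k^2=v_k-yv_{k-1}$, and use $\tilde v_k=x\tilde v_{k-1}+(1-x)v_k$. This gives
$$
A_k=v_k+(y-x)N_k,\qquad N_k:=\frac{v_k-\tilde v_{k-1}}{1-y}. \tag{8}
$$
Since $W_k=N_k/v_k$, formula (2) follows.

For white signs and $y=x$, formula (4) gives $\rho_k=\rho_*$ for every envelope. Conversely, suppose that $\rho_0$ is a constant, necessarily $\bar\rho>0$. Clear the denominator in (4), and vary $s_0,\dots,s_{-n}$ while keeping the other values equal to one. The result is a polynomial identity. For $n\ge1$, the coefficient of $s_0s_{-n}$ gives $\mathbb E[\xi_0\xi_{-n}]=0$, so the signs are white. The coefficients of $s_0^2$ and $s_{-1}^2$ give $y=x$. ∎

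*Proof of Theorem 3.5.* Rescale the envelope so that $\mathbb Es_0^2=1$. All limits below are taken as $(x,y)\to(1,1)$.

*Step 1: increments of the lag.* By Lemma A.1, $A_k$ and $v_k$ tend to $1$ in every $L^p$ with $p<\infty$, and their reciprocals stay bounded there. Also $\tilde v_k\to1$, because it is an average of shifts of $v$. By (8),
$$
(1-y)N_k=v_k-\tilde v_{k-1}\to0,\qquad(1-x)N_k=A_k-\tilde v_{k-1}\to0
$$
in every such $L^p$.

The recurrences for $v$ and $\tilde v$ give $N_k=xN_{k-1}+g_k^2-v_{k-1}$. Consequently,
$$
W_k-W_{k-1}=\frac{g_k^2-v_{k-1}-(1-x)N_{k-1}}{v_k}-\frac{(1-y)N_{k-1}\,(g_k^2-v_{k-1})}{v_kv_{k-1}}.
$$
By Hölder's inequality, this tends to $g_k^2-1$ in $L^2$. Conditioning on the envelope yields
$$
\mathbb E[W_k-W_{k-1}\mid s]\to s_k^2-1\quad\text{in }L^2. \tag{9}
$$

*Step 2: increments of the norm.* Put $Z_k=\rho_k/\rho_*$. Then $Z_k^2=\mathbb E[A_k/v_k\mid s]\to1$ in $L^1$. Jensen's inequality gives $Z_k^{-2}\le\mathbb E[v_k/A_k\mid s]$, which stays bounded in $L^2$. Thus $2/(Z_k+Z_{k-1})$ tends to $1$ in probability and stays bounded in $L^4$. It therefore tends to $1$ in $L^2$.

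By (2),
$$
\rho_k-\rho_{k-1}=\frac{\rho_*}{2}(y-x)\,Y_k,\qquad
Y_k:=\frac{2\,\mathbb E[W_k-W_{k-1}\mid s]}{Z_k+Z_{k-1}}.
$$
By (9) and Cauchy–Schwarz, $Y_k\to s_k^2-1$ in $L^1$. Smoothing is an $L^1$ contraction on stationary sequences, so $\mathbb E|\mathrm{EMA}_\gamma[Y]_1|\to V$. This proves the asymptotic formula in (3).

Finally, $V=0$ would give $\mathrm{EMA}_\gamma[s^2]\equiv1$. The recurrence for this average would then force $s\equiv1$, which is excluded. ∎

*Proof of Corollary 3.6.* We have
$$
\frac{\beta_2-\beta_1^2}{\beta_1-\beta_1^2}=\frac1{\beta_1}\Bigl(1+\beta_1-\frac{1-\beta_2}{1-\beta_1}\Bigr)\longrightarrow2-r ,
$$
so the first claim follows from (3). If $\Lambda>3$, then $|2-\Lambda^n|>1$ for every $n\ne0$. If $1<\Lambda<3$, then $|2-\Lambda|<1$. ∎

### A.5 Uniform Control Along Training

*Proof of Theorem 3.7.* For a nonzero vector $\mathbf a$, let $\Phi(\mathbf a)=\sum_ja_j/\|\mathbf a\|_2$. On the parabola,
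$$
R_{i,k}^2=\rho_*^2\,\Phi(\mathbf a)^2,\qquad a_j=\beta_1^jX_{i,k-j}\,\zeta_{k-j}/\zeta_k\quad(0\le j<k).
$$
We control the average over $i$ simultaneously for all possible scalar factors.

*Step 1: a finite family.* Let $T$ consist of the numbers $\pm e^{n/d}$, where $n$ is an integer in $[-d\log M,\ d\log M+1]$. Then $|T|\le8d\log M$.

For fixed $k$ and $\mathbf t\in T^J$, define $b_j=\beta_1^jX_{i,k-j}t_j$ when $j<\min(J,k)$, and $b_j=0$ otherwise. The variables $\Phi(\mathbf b)^2$ are independent across $i$. They lie in $[0,J]$ by Cauchy–Schwarz and have mean one by symmetry.

Apply Hoeffding's inequality and a union bound over $k$ and $\mathbf t$. With probability at least $1-p$, all of their averages over $i$ differ from one by at most
$$
J\sqrt{\frac{J\log(8d\log M)+\log(2K/p)}{2d}}. \tag{10}
$$

*Step 2: approximation.* Assume the bounds on the ratios, and fix $k$. Round each $\zeta_{k-j}/\zeta_k$ away from zero to the nearest $t_j\in T$. This choice does not depend on $i$, and $t_0=1$.

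For $j<\min(J,k)$, we have $|a_j-b_j|\le|b_j|/d$. By the choice of $J$, the remaining terms satisfy
$$
\sum_{j\ge J}|a_j|\le\frac{M\beta_1^J}{1-\beta_1}\,|b_0|\le\frac{|b_0|}{d}.
$$
Hence $\|\mathbf a-\mathbf b\|_1\le\epsilon\|\mathbf b\|_2$, where $\epsilon=2\sqrt J/d\le1/2$.

Rescale both vectors so that $\|\mathbf b\|_2=1$. Then $\bigl|\|\mathbf a\|_2-1\bigr|\le\epsilon$, and
$$
|\Phi(\mathbf a)-\Phi(\mathbf b)|\le\frac{\epsilon+\epsilon|\Phi(\mathbf b)|}{1-\epsilon}\le4\epsilon\sqrt J .
$$
It follows that $|\Phi(\mathbf a)+\Phi(\mathbf b)|\le4\sqrt J$. Therefore
$$
|\Phi(\mathbf a)^2-\Phi(\mathbf b)^2|\le16\epsilon J=32J^{3/2}/d .
$$
Averaging over $i$ and adding (10) completes the proof. ∎
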